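# The Minimax Error of Flow Matching over Gaussian-Smoothed Sources, up to Logarithms, via Entropy Production

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how accurately any sampler can generate from $L^2$-accurate learned fields when the source of the linear interpolant need not be Gaussian. The source may be any law on $\mathbb R^n$ with finite second moment, convolved with a standard Gaussian, and the target is arbitrary. For time-weighted velocity error $\eta$ and score error $\varepsilon$, the minimax total variation error at the early-stopping time is of order $\min\{1,\sqrt{\eta\varepsilon},\,n^{1/4}\eta\}$. Thus flow matching without a score requires velocity accuracy $n^{-1/4}$ in the worst case, whereas the requirement for a Gaussian source is dimension-free. This obstruction holds for samplers of unlimited power and for a source with independent coordinates drawn from one fixed smooth law. If the source has a finite fourth moment, an Euler scheme with a small injected noise reaches the threshold $n^{-1/4}$ in polynomially many steps, with no regularity assumption on the learned velocity.

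**Key words.** Flow matching, stochastic interpolants, non-Gaussian source, entropy production rate, minimax error, random codes.

**AMS subject classifications.** 60J60, 62C20, 65C30, 68T07, 94A17.

## 1. Introduction

An interpolation between data and a source distribution carries two fields that can be learned by regression. The velocity moves mass along the interpolation, and the score allows a sampler to inject noise without changing the marginals [1, 11, 12]. For a Gaussian source each field determines the other. A single regression then controls the generation error with a constant independent of the dimension [5]. Flow matching allows other sources, and for these the pointwise relation between the two fields is lost.

Wu and Zhang [15] compare samplers through the entropy production rate of a pair of marginal flows, keeping the velocity error $\eta$ and the score error $\varepsilon$ separate. At the best noise level, their Kullback–Leibler (KL) bound is of order $\eta\varepsilon$, as in [1]. For flow matching, which learns no score, they obtain a Wasserstein bound that is exponential in a Lipschitz constant of the learned velocity. They leave the effect of non-Gaussian endpoints for future work.

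These are upper bounds for particular samplers. They do not say whether the product $\eta\varepsilon$ is a real limit, or what is lost by using a non-Gaussian source and learning only the velocity. We answer both questions for sources that have a finite second moment and a standard Gaussian component. In the worst case over such sources and over all targets in $\mathbb R^n$, the best total variation error that a sampler can guarantee at the early-stopping time is

$$
\min\big\{1,\ \sqrt{\eta\varepsilon},\ n^{1/4}\eta\big\},
$$

up to logarithms of $n$, of $1/\eta$ and of the time range (Theorem 6.1). The analysis has three main consequences.

**The price of a non-Gaussian source is $n^{1/4}$.** We construct one smooth law on the line whose $n$-fold product has the following property as a source. There are two targets at constant total variation distance such that the exact velocity of either has excess flow-matching loss $O(n^{-1/2}\log^{5/2}n)$ on the other (Theorem 5.3). No sampler can serve both. No source in the class is worse, up to logarithms (Theorem 3.3).

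**The product law is optimal in a definite range.** For $\varepsilon\le\sqrt n\,\eta$, no sampler improves on $\sqrt{\eta\varepsilon}$ by more than logarithms in the worst case. For larger $\varepsilon$ the learned score can be discarded at no more than logarithmic cost.

**The threshold is reached by a simple sampler.** The product law with the trivial score estimate $0$ requires $\eta\ll n^{-1/2}$. For sources with a finite fourth moment, we show that Euler steps with uncorrected noise succeed once $\eta\ll n^{-1/4}$ (Corollary 4.3). This scheme has error of order $(n^{1/4}\eta)^{2/3}$. We attain the linear rate $n^{1/4}\eta$ only by a rule with no bound on its running time.

### 1.1. Relation to existing work

The product law is due to Albergo, Boffi and Vanden-Eijnden [1]. Our Lemma 3.1 adapts the velocity identity of [15, Theorem 3.3] to a bounded divergence. Wasserstein bounds under regularity of the learned velocity appear in [2], and KL bounds for a learned SDE drift in [7]. Zhou, Zheng, Chen and Li [17] prove convergence of the Euler sampler for non-Gaussian sources with Lipschitz score. Our subject is the error that remains when the number of steps is unlimited. We know of no earlier determination of its dependence on the dimension for this class of sources.

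For the Gaussian source, Xun and Price [16] derive query lower bounds from the transition window of a random code, which has width about $n^{-1/2}$. Chen et al. [3] show, again for the Gaussian source, that an error amplification of $n^{1/4}$ is the price of using only about $\sqrt n$ queries. That amplification disappears with about $n$ queries, whereas ours persists. We use the same kind of window, obtained from the classical coding and covering arguments [8]. The new ingredient is a source under which the interpolant crosses the window very slowly.

Lemma 3.2 is an inequality of the regret–Hellinger type studied in empirical Bayes theory [9, 13], where polynomial approximation is also used [4]. We prove the version we need, with factor $\sqrt n$ and no tail assumption. Deleting mass to keep an auxiliary chain below the true marginals, as in Section 4, is a device also used by Li and Yan [10].

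## 2. Background

Unless stated otherwise, $c$, $C$ and $n_0$ denote positive universal constants.

### 2.1. Interpolants with a smoothed source

Let $X_0\sim\mu$, where the target $\mu$ is any probability measure on $\mathbb R^n$. Let $\xi\sim\nu$ be an independent source variable, and set

$$
X_t=X_0+t\xi,\qquad t>0 .
$$

This is the usual linear interpolant after rescaling, because $X_t/(1+t)=(1-\tau)X_0+\tau\xi$ with $\tau=t/(1+t)$.

**Assumption 2.1.** We have $\xi=\xi'+Z$, where $Z\sim\mathcal N(0,I)$ is independent of $\xi'$ and $\mathbb E|\xi'|^2<\infty$.

The density $\rho_t$ of $X_t$ is then a mixture of Gaussians with covariance $t^2I$. Its velocity and score are

$$
v_t(x)=\mathbb E[\xi\mid X_t=x],\qquad s_t=\nabla\log\rho_t .
$$

Differentiating the Gaussian kernel shows that $t\mapsto\rho_t$ is $C^1$ into $L^1$, and that

$$
\partial_t\rho_t=-\nabla\cdot(\rho_tv_t),\qquad \int\rho_t|v_t|^2\le\mathbb E|\xi|^2,\qquad \int\rho_t|s_t|^2\le n/t^2 .
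\tag{2.1}
$$

Generation runs from time $T$ to an early-stopping time $\delta$. We assume $T\ge2\delta>0$ and write $\Lambda=\log(T/\delta)$.

### 2.2. The two error channels

For jointly measurable fields $\hat v$ and $\hat s$, put $\eta_t=\|\hat v_t-v_t\|_{L^2(\rho_t)}$ and $\varepsilon_t=\|\hat s_t-s_t\|_{L^2(\rho_t)}$. We call the fields *$(\eta,\varepsilon)$-accurate for $\mu$* if

$$
\int_\delta^T\eta_t^2\,\frac{dt}{t}\le\eta^2,\qquad \int_\delta^T\varepsilon_t^2\,t\,dt\le\varepsilon^2 .
\tag{2.2}
$$

The first integral is the excess flow-matching loss. The value $\varepsilon=\infty$ means that no score is available.

Both integrals are unchanged when $X_0$ and $t$ are rescaled together. For the standard Gaussian source, $v_t=-ts_t$, so the choice $\hat s_t=-\hat v_t/t$ makes them equal. For that source, the loss of one exact velocity against another, integrated over $(0,\infty)$, is the KL divergence between the two targets when these have finite second moments [14].

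### 2.3. Error measurement

A *sampler* is any rule $\mathcal A$ that assigns a probability measure to the data $(\nu,\rho_T,\hat v,\hat s)$. It knows $\eta,\varepsilon,\delta,T$, sees the fields everywhere, and has no computational limit.

**Definition 2.2.** The minimax error is

$$
\mathcal R_n(\eta,\varepsilon)=\inf_{\mathcal A}\ \sup\ \mathrm{TV}\big(\mathcal A(\nu,\rho_T,\hat v,\hat s),\rho_\delta\big).
$$

The supremum is over all sources satisfying Assumption 2.1, all targets, and all $(\eta,\varepsilon)$-accurate fields.

For two positive densities $\rho$ and $\rho'$, write

$$
r=\frac{\rho+\rho'}2,\quad f=\frac{\rho-\rho'}2,\quad u=\frac fr,\qquad D=\int u^2r,\qquad \mathcal I=\int|\nabla u|^2r .
$$

The quantity $D\in[0,1]$ is the Le Cam divergence. Since $\mathrm{TV}(\rho,\rho')=\int|u|r$, we have $D\le\mathrm{TV}\le\sqrt D$. If $s$ and $s'$ are the two scores, then

$$
\nabla u=\tfrac12(1-u^2)(s-s'),\qquad r(1-u^2)=\frac{\rho\rho'}{r}\le2\min\{\rho,\rho'\}.
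\tag{2.3}
$$

## 3. Entropy production rate of a pair of interpolants

Fix a source satisfying Assumption 2.1 and two targets $\mu,\mu'$. Let $D(t)$ and $\mathcal I(t)$ refer to the pair $(\rho_t,\rho'_t)$, and define

$$
e_p(t)=-\frac{d}{dt}D(t),\qquad V(t)^2=\int r(1-u^2)^2\,|v_t-v'_t|^2 .
$$

### 3.1. The velocity form

**Lemma 3.1.** *The function $D$ is locally absolutely continuous, and for almost every $t$,*

$$
e_p(t)=-\int r(1-u^2)\,\nabla u\cdot(v_t-v'_t).
$$

*In particular, $|e_p|\le\sqrt{\mathcal I}\,V$.*

*Proof.* The function $f^2/r$ has partial derivatives $2u$ and $-u^2$, which are bounded. Hence $dD/dt=\int(2u\,\partial_tf-u^2\partial_tr)$. Insert the continuity equations and integrate by parts. The integrability needed for this follows from (2.1) and (2.3). We obtain

$$
\frac{dD}{dt}=\int\nabla u\cdot\big[\rho(1-u)v-\rho'(1+u)v'\big].
$$

Both $\rho(1-u)$ and $\rho'(1+u)$ equal $r(1-u^2)$. The last claim is the Cauchy–Schwarz inequality. ∎

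### 3.2. The size of the score discrepancy

The bounds (2.1) give only $t^2\mathcal I\le Cn$. The next lemma replaces $n$ by $\sqrt n$ and gains a factor that is nearly $D$.

**Lemma 3.2.** *For any two mixtures of Gaussians with covariance $t^2I$,*

$$
t^2\mathcal I\le C\sqrt n\,D\log^3(e/D).
$$

*In particular, $t^2\mathcal I\le C\sqrt n$.*

*Proof.* By scaling take $t=1$, and assume $D>0$. Let $g_\sigma$ be the centered Gaussian density with covariance $\sigma I$. Define $f_z$ and $r_z$ by replacing the kernel $g_1$ with $g_{1+z}$ in the mixtures $f$ and $r$. Keeping $u$ fixed, set

$$
G(z)=\int(2uf_z-u^2r_z).
$$

The heat equation and the relation $f=ur$ give

$$
G'(0)=\tfrac12\int(2u\Delta f-u^2\Delta r)=-\mathcal I .
\tag{3.1}
$$

We bound $G$ on a complex disc and then, more tightly, on a real interval.

For complex $|z|\le\frac12$,

$$
\|g_{1+z}\|_{L^1}=\Big(\frac{|1+z|}{\operatorname{Re}(1+z)}\Big)^{n/2}\le e^{n|z|^2}.
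$$

Thus $G$ is holomorphic, with $|G|\le3e^{1/4}<4$, on the disc $|z|\le1/(2\sqrt n)$.

Put $\lambda=\log(e/D)$, $q=1+\lambda\ge2$ and $z_0=1/(4q\sqrt n)$. Let $z\in[0,z_0]$ be real. Joint convexity of $(x,y)\mapsto x^qy^{1-q}$ gives

$$
\int r_z^q\,r^{1-q}\le\int g_{1+z}^q\,g_1^{1-q}=\big[(1+z)^{q-1}(1-(q-1)z)\big]^{-n/2}\le e^{nq^2z^2}\le2 .
$$

Hölder's inequality and $|u|\le1$ now give $\int u^2r_z\le2D^{1-1/q}\le6D$. Convolution decreases the Le Cam divergence, so $\int f_z^2/r_z\le D$. By Cauchy–Schwarz, $|\int uf_z|\le3D$. Therefore $|G|\le12D$ on $[0,z_0]$.

Let $P$ be the Taylor polynomial of $G$ at $0$ of degree $m=\lceil\lambda\rceil$. The number $z_0$ is at most a quarter of the radius of the disc. Cauchy's estimates therefore give $|G-P|\le\frac43\,4^{-m}\le D$ on $[0,z_0]$. Markov's inequality for polynomials states that $|P'(0)|\le2m^2z_0^{-1}\max_{[0,z_0]}|P|$. Hence

$$
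\mathcal I=|P'(0)|\le26\,m^2D/z_0\le C\sqrt n\,\lambda^3D .\qquad∎
$$

### 3.3. Stability of the target

Write $\omega(x)=x\log^{3/2}(e+1/x)$.

**Theorem 3.3.** *Under Assumption 2.1, suppose that the same fields are $(\eta,\varepsilon)$-accurate for both $\mu$ and $\mu'$, with $\eta>0$. Then*

$$
\sqrt{D(\delta)}\le\sqrt{D(T)}+\min\Big\{2\sqrt{\eta\varepsilon},\ C\,\omega\big(n^{1/4}\eta\sqrt\Lambda\big)\Big\}.
$$

*Proof.* Let primes mark the errors for $\mu'$. By (2.3) and the triangle inequality,

$$
V\le\sqrt2\,(\eta_t+\eta'_t),\qquad \sqrt{\mathcal I}\le(\varepsilon_t+\varepsilon'_t)/\sqrt2 .
$$

Lemma 3.1 and Cauchy–Schwarz in time give $D(\delta)-D(T)\le4\eta\varepsilon$. This proves the first bound.

For the second, put $x=n^{1/4}\eta\sqrt\Lambda$. We may assume $x<1$. At times when $D>x^2$, Lemmas 3.1 and 3.2 give

$$
\Big|\frac d{dt}\sqrt D\Big|\le Cn^{1/4}\log^{3/2}(e/x^2)\,\frac{V(t)}t .
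$$

Also $\int_\delta^TV\,dt/t\le2\sqrt2\,\eta\sqrt\Lambda$. Integrating the derivative of $\max\{\sqrt D,x\}$ yields

$$
\sqrt{D(\delta)}\le\sqrt{D(T)}+x+Cx\log^{3/2}(e/x^2).\qquad∎
$$

**Remark 3.4.** Only the Gaussian mixture structure and the continuity equations were used. The theorem therefore also holds for stochastic interpolants $\alpha_tX_0+\beta_tX_1+\gamma_tZ$ with $C^1$ coefficients and $\gamma_t>0$ on $[\delta,T]$, for any square-integrable coupling $(X_0,X_1)$ independent of $Z$. One replaces $t$ by $\gamma_t$ in the weights of (2.2) and sets $\Lambda=\int_\delta^Tdt/\gamma_t$.

## 4. Error analysis of a numerical scheme without a score

Fix a noise level $A\in(0,1]$ and an integer $N\ge2\Lambda$. Put $h=e^{\Lambda/N}-1$, so that $h\le2\Lambda/N\le1$. Draw $U$ uniformly from $[0,1]$ and set $t_k=T(1+h)^{-k-U}$. Then $t_k-t_{k+1}=ht_{k+1}$. The scheme is

$$
Y_{k+1}=Y_k-ht_{k+1}\,\hat v_{t_k}(Y_k)+t_{k+1}\sqrt{Ah}\,Z_k,\qquad k=0,\dots,N-1,
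\tag{4.1}
$$

where the $Z_k$ are standard Gaussians and $Y_0,U,Z_0,Z_1,\dots$ are independent.

No score term compensates for the noise, so the scheme is biased. On path space the missing term costs order $An$ in KL divergence. At the level of marginals it costs only order $A\sqrt n$ in total variation. This permits $A$ of order $n^{-1/2}$.

### 4.1. Error of one step

**Lemma 4.1.** *Let $\mathbb E|W|^4<\infty$, and let $Z\sim\mathcal N(0,I)$ be independent of $W$. For every $b\in\mathbb R^n$,*

$$
D_{\rm KL}(W+Z\,\|\,b+Z)\le\tfrac12|\mathbb EW-b|^2+\tfrac14\mathbb E|W|^4 .
$$

*Proof.* Let $S_\tau=\tau W+B_\tau$, with $B$ an independent Brownian motion. Let $m_\tau$ and $\Sigma_\tau$ be the mean and covariance of $W$ given $S$ up to time $\tau$. The filtering equations [6] state that

$$
dS_\tau=m_\tau\,d\tau+d\tilde B_\tau,\qquad dm_\tau=\Sigma_\tau\,d\tilde B_\tau,
$$

where $\tilde B$ is a Brownian motion in the filtration of $S$. Since $\mathbb E\|\Sigma_\tau\|_F^2\le\mathbb E(\operatorname{tr}\Sigma_\tau)^2\le\mathbb E|W|^4$, we have

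$$
\mathbb E|m_\tau-b|^2\le|\mathbb EW-b|^2+\tau\,\mathbb E|W|^4 .
$$

By Girsanov's theorem and data processing, the divergence is at most $\frac12\int_0^1\mathbb E|m_\tau-b|^2d\tau$. ∎

### 4.2. Total error

**Theorem 4.2.** *Let Assumption 2.1 hold with $m_4=\mathbb E|\xi|^4<\infty$, and let $\hat v$ satisfy the first bound in (2.2). For every target, the scheme (4.1) satisfies*

$$
\mathrm{TV}(\operatorname{law}Y_N,\rho_\delta)\le\mathrm{TV}(\operatorname{law}Y_0,\rho_T)+A\Lambda\sqrt n+\frac{\eta}{\sqrt A}+\frac{9\Lambda}{A}\sqrt{\frac{m_4}N}.
$$

*Proof.* First fix $U$ and suppose that $Y_0\sim\rho_{t_0}$. Let $\hat P_k$ be the transition kernel of (4.1). Define $P_k(y,\cdot)$ in the same way, with $\hat v_{t_k}(y)$ replaced by a draw from the law of $\xi$ given $X_{t_k}=y$. Then

$$
\rho_{t_k}P_k=\rho_{t_{k+1}}*\mathcal N(0,Ah\,t_{k+1}^2I).
$$

This law and $\rho_{t_{k+1}}$ are Gaussian mixtures with the same mixing measure. Pinsker's inequality gives

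$$
\mathrm{TV}(\rho_{t_k}P_k,\rho_{t_{k+1}})\le\mathrm{TV}\big(\mathcal N(0,(1+Ah)I),\mathcal N(0,I)\big)\le Ah\sqrt{n/8}.
\tag{4.2}
$$

The velocity error is controlled only under the true marginals, so we delete the excess mass. Run the chain with kernels $P_k$ from $\rho_{t_0}$. When step $k$ lands at $y$, keep the particle with probability

$$
\min\big\{1,\ \rho_{t_{k+1}}(y)/(\rho_{t_k}P_k)(y)\big\},
$$

and otherwise send it to an absorbing state. By induction, the surviving mass at step $k$ has density at most $\rho_{t_k}$. The mass lost in step $k$ is therefore at most the left side of (4.2). The total loss is at most $NAh\sqrt{n/8}\le A\Lambda\sqrt n$.

Apply the same deletion rule to the chain with kernels $\hat P_k$. Lemma 4.1, with $W=-\sqrt{h/A}\,\xi$ conditioned on $X_{t_k}=y$, gives

$$
D_{\rm KL}\big(P_k(y,\cdot)\,\|\,\hat P_k(y,\cdot)\big)\le\frac h{2A}|v_{t_k}-\hat v_{t_k}|^2(y)+\frac{h^2}{4A^2}\,\mathbb E\big[|\xi|^4\,\big|\,X_{t_k}=y\big].
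$$

Put $\eta_U^2=h\sum_{k<N}\eta_{t_k}^2$. By the chain rule and the domination just proved, the KL divergence between the two chains with deletion is at most

$$
\frac{\eta_U^2}{2A}+\frac{\Lambda^2m_4}{NA^2}.
$$

The surviving part of the second chain is dominated by the law of $Y_N$. For every Borel set $E\subset\mathbb R^n$, Pinsker's inequality thus gives

$$
\rho_{t_N}(E)-\mathbb P(Y_N\in E\mid U)\le A\Lambda\sqrt n+\frac{\eta_U}{2\sqrt A}+\frac\Lambda A\sqrt{\frac{m_4}N}.
\tag{4.3}
$$

It remains to correct the endpoints and average over $U$. If $t\le t'\le(1+h)t$, conditioning on $(X_0,\xi')$ and using the KL formula for Gaussians gives

$$
D_{\rm KL}(\rho_{t'}\|\rho_t)\le\tfrac94h^2\,\mathbb E|\xi|^2,\qquad\text{so}\qquad \mathrm{TV}(\rho_{t'},\rho_t)\le2h\,m_4^{1/4}.
$$

Replacing $t_0$ by $T$ and $t_N$ by $\delta$ therefore costs at most $4hm_4^{1/4}\le8(\Lambda/A)\sqrt{m_4/N}$. An error in the initial law adds at most its total variation distance. Finally,

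$$
\mathbb E\,\eta_U^2=\frac{h}{\log(1+h)}\int_\delta^T\eta_t^2\frac{dt}t\le2\eta^2 .
$$

Averaging (4.3) completes the proof. ∎

**Corollary 4.3.** *In the setting of Theorem 4.2, let $\tau\in(0,1)$ and suppose that*

$$
\eta\le\frac{\tau^{3/2}}{6\sqrt\Lambda\,n^{1/4}} .
$$

*With $A=\tau/(3\Lambda\sqrt n)$ and $N\ge81^2\Lambda^4n\,m_4/\tau^4$, the scheme has error at most $\tau+\mathrm{TV}(\operatorname{law}Y_0,\rho_T)$.*

*Proof.* Each of the last three terms in Theorem 4.2 is at most $\tau/3$. ∎

One may start from $Y_0=T\xi$. By Assumption 2.1 its initialization error is at most $\mathbb E|X_0|/T$. The scheme then needs only one sample from the source and no knowledge of its density.

## 5. A source with slow entropy production

We now show that the exponent $1/4$ in Theorem 3.3 is attained. On a suitable family of targets, an interpolant with a product source acts like a heat flow. Its diffusivity is $-\varphi'/\varphi$, where $\varphi$ is the characteristic function of one source coordinate. The loss incurred while two targets separate is proportional to this diffusivity. We make it about $n^{-1/2}$ for the whole time that the separation takes.

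### 5.1. Periodic targets

Give the torus $\mathbb T^n=(\mathbb R/2\pi\mathbb Z)^n$ its uniform probability measure. For phases $\theta^1,\dots,\theta^M\in\mathbb T^n$ and $a\in[0,\frac12]$, put

$$
\ell_j(x)=\prod_{i=1}^n\big(1+a\cos(x_i-\theta_i^j)\big),\qquad L_a=\frac1M\sum_{j=1}^M\ell_j .
$$

Let $\bar D(a)$ and $\bar{\mathcal I}(a)$ be the quantities of Section 2.3 for the pair $(L_a,1)$. Direct differentiation gives $a\,\partial_aL_a=-\Delta L_a$ and $|\partial_i\log L_a|\le2a$. The computation (3.1) and the identities (2.3) then give, respectively,

$$
a\bar D'(a)=2\bar{\mathcal I}(a),\qquad \bar{\mathcal I}(a)\le na^2\big(1-\bar D(a)\big).
\tag{5.1}
$$

In particular, $\bar D$ is nondecreasing.

To pass to $\mathbb R^n$ we use a wide envelope. For $m\in\{4,8\}$, let $b_m$ be the convolution of $\mathcal N(0,1)$ with the density proportional to $(\sin(x/m)/x)^m$. Its characteristic function $\hat b_m$ is nonnegative and vanishes outside $(-1,1)$. The average of $\sin^m(x/m)$ over any unit interval is bounded below, so

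$$
c(1+|x|)^{-m}\le b_m(x)\le C(1+|x|)^{-m},\qquad |b_m'|\le Cb_m .
\tag{5.2}
$$

For $R\ge4$ let $b(x)=R^{-1}b_4(x/R)$ and $w(x)=\prod_ib(x_i)$. The characteristic function of $w$ vanishes at every nonzero integer point. Hence integrating a continuous periodic function against $w$ gives exactly its average over $\mathbb T^n$. Define the two targets

$$
\mu=wL_{1/2},\qquad \mu'=w .
\tag{5.3}
$$

**Lemma 5.1.** *Let $\nu=\nu_1^{\otimes n}$, where $\nu_1$ is symmetric, has a finite sixth moment, and has characteristic function $\varphi\ge0$. Fix $T_0$. For $0<t\le T_0$, $a=\varphi(t)/2$ and $R\ge Cn$, the targets (5.3) satisfy*

$$
D(t)=\bar D(a)+O(n^2/R),\qquad \mathcal I(t)=\bar{\mathcal I}(a)+O(n^2/R),
$$

$$
V(t)^2=4\Big(\frac{\varphi'(t)}{\varphi(t)}\Big)^2\bar{\mathcal I}(a)+O(n^2t^2/R).
$$

*Here $\varphi'/\varphi$ is read as $0$ where $\varphi=0$. The constants depend only on $\nu_1$ and $T_0$.*

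*Proof.* By (5.2),

$$
|b'|\le Cb/R,\qquad \big|b(x-y)/b(x)-1\big|\le C\big(|y|/R+|y|^4/R^4\big).
$$

Let $p(x)=b(x)(1+\beta\cos(x-\theta))$ with $\beta\in\{0,\frac12\}$, and let $\xi_1\sim\nu_1$. By symmetry of $\nu_1$, uniformly in $x$ and $\theta$,

$$
\begin{aligned}
\mathbb E\,p(x-t\xi_1)&=b(x)\big[1+\beta\varphi(t)\cos(x-\theta)+O(t/R)\big],\\
\mathbb E\,p'(x-t\xi_1)&=b(x)\big[-\beta\varphi(t)\sin(x-\theta)+O(1/R)\big],\\
\mathbb E\,\xi_1p(x-t\xi_1)&=b(x)\big[-\beta\varphi'(t)\sin(x-\theta)+O(t/R)\big].
\end{aligned}
$$

The first bracket is at least $1/4$. Also $\varphi'=0$ wherever $\varphi=0$. Multiplying over coordinates and averaging over $j$, we get $\rho_t=wL_a(1+O(nt/R))$ and

$$
s_{t,i}=\partial_i\log L_a+O(n/R),\qquad v_{t,i}=\frac{\varphi'}{\varphi}\,\partial_i\log L_a+O(nt/R).
$$

The same formulas hold for $\mu'$ with $L_a$ replaced by $1$. The main term of $s_{t,i}$ is $O(1)$. That of $v_{t,i}$ is $O(t)$, because $|\varphi'(t)|\le Ct$.

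The weight $r(1-u^2)^2=(\rho\rho')^2/r^3$ equals $w$ times its periodic counterpart, up to a factor $1+O(n/R)$. The function $u$ differs from its periodic counterpart by $O(n/R)$. Integrating and using (2.3) gives the three formulas. ∎

Write $\bar V(t)^2$ for the main term of $V(t)^2$. By (5.1) it satisfies

$$
\bar V^2\le n\varphi'^2\big(1-\bar D(\varphi/2)\big),\qquad \bar V^2=2\,\frac{\varphi'}{\varphi}\,\frac d{dt}\bar D(\varphi/2).
\tag{5.4}
$$

### 5.2. The source

Fix a smooth even function $\chi$, nonincreasing on $[0,\infty)$, such that

$$
\chi=1\ \text{on }[0,2],\qquad \chi(t)=1-e^{-1/(t-2)}\ \text{on }(2,\tfrac52],\qquad \chi=0\ \text{on }[3,\infty).
$$

The function $\chi(t)e^{t^2/2}$ is the Fourier transform of a real even Schwartz function $\zeta$ with integral one. By (5.2), there is $\kappa\in(0,1)$ for which $(1-\kappa)b_8+\kappa\zeta$ is a probability density. Let $\nu_*$ be its convolution with $\mathcal N(0,1)$.

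The law $\nu_*$ is symmetric, has a finite sixth moment, and does not depend on $n$. The source $\nu_*^{\otimes n}$ satisfies Assumption 2.1. The characteristic function of $\nu_*$ is

$$
\varphi(t)=(1-\kappa)\hat b_8(t)e^{-t^2/2}+\kappa\chi(t).
$$

It satisfies

$$
\varphi\ge\kappa\ \text{on }[0,2],\qquad \varphi=\kappa\chi\ \text{on }[1,\infty),\qquad \varphi'^2\le C\varphi .
\tag{5.5}
$$

The last inequality holds for every nonnegative function on $\mathbb R$ with bounded second derivative.

### 5.3. A sharp transition

**Lemma 5.2.** *There is a constant $C_0$ with the following property. For $n\ge n_0$, put $\vartheta=C_0\sqrt{(\log n)/n}$, $a_1=\kappa/2$ and $a_2=(1-\vartheta)a_1$. Then $M$ and the phases can be chosen so that*

$$
\bar D(a_1)\ge1-n^{-3},\qquad \bar D(a_2)\le n^{-3}.
$$

*Proof.* Let $H(a)=\int_{\mathbb T}(1+a\cos x)\log(1+a\cos x)$. For $|y|\le1$ and $a\le\frac12$ we have $y\log(1+ay)\ge\frac23ay^2$. Hence $H'(a)\ge a/3$. Set

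$$
\Gamma=\frac n4\big(H(a_1)-H(a_2)\big)\ge cC_0\sqrt{n\log n},\qquad M=\big\lceil e^{nH(a_2)+2\Gamma}\big\rceil .
$$

Under the density $\ell_j$, the variable $\log\ell_j$ is a sum of $n$ independent terms. Each has mean $H(a)$ and lies in an interval of length at most $\log3$. By Hoeffding's inequality, a deviation of $\Gamma$ in a given direction has probability at most $e^{-\Gamma^2/n}$.

Take $a=a_1$. Since $L_a\ge\ell_j/M$ and $M\le2e^{nH(a_1)-2\Gamma}$, every choice of phases satisfies

$$
1-\bar D(a_1)=\frac1M\sum_j\int\frac{2\ell_j}{1+L_a}\le2e^{-\Gamma^2/n}+4e^{-\Gamma}.
$$

Now take $a=a_2$ and draw the phases independently and uniformly. For fixed $x$, the values $\ell_j(x)$ are independent with mean one. Split each according to whether it exceeds $e^{nH(a_2)+\Gamma}$. The large part has mean at most $e^{-\Gamma^2/n}$. The small part has second moment at most $e^{nH(a_2)+\Gamma}$. Hence

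$$
\mathbb E|L_{a_2}(x)-1|\le2e^{-\Gamma^2/n}+e^{-\Gamma/2}.
$$

Since $\bar D\le\frac12\int|L_a-1|$, some choice of phases makes $\bar D(a_2)$ at most this quantity. For large $C_0$ and $n$, both bounds are at most $n^{-3}$. ∎

### 5.4. Two targets with nearly the same velocity

**Theorem 5.3.** *Let the source be $\nu_*^{\otimes n}$ with $n\ge n_0$, and let $0<\alpha\le\frac12$. There are targets $\mu^+$ and $\mu^-$, with second moments at most $Cn^9$, such that:*

1. *$\mathrm{TV}(\mu^+,\mu^-)\ge\mathrm{TV}(\rho_t^+,\rho_t^-)\ge\alpha/2$ for $0<t\le2$.*
2. *$\rho_t^+=\rho_t^-$ and $v_t^+=v_t^-$ for $t\ge4$.*
3. *With the norms taken in either $L^2(\rho_t^+)$ or $L^2(\rho_t^-)$,*

$$
\int_0^\infty\|v_t^+-v_t^-\|^2\,\frac{dt}t\le C\alpha^2\,\frac{\log^{5/2}n}{\sqrt n},\qquad \int_0^\infty\|s_t^+-s_t^-\|^2\,t\,dt\le C\alpha^2\sqrt n .
$$

*Proof.* Take the targets (5.3) with the phases of Lemma 5.2 and $R=n^4$. Let $D,\mathcal I,V,r,u$ refer to this pair, and set

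$$
\mu^\pm=\frac{1\pm\alpha}2\,\mu+\frac{1\mp\alpha}2\,\mu' .
$$

The second moments are at most $CnR^2$. We have $\rho_t^\pm=r(1\pm\alpha u)$. Given $X_t$, the posterior weight of the component $\mu$ is $(1\pm\alpha)(1+u)/(2(1\pm\alpha u))$. Subtracting the two weights gives

$$
v^+-v^-=\frac{\alpha(1-u^2)}{1-\alpha^2u^2}\,(v-v'),
$$

and the same formula holds for the scores. Consequently,

$$
\mathrm{TV}(\rho_t^+,\rho_t^-)\ge\alpha D,\qquad \|v^+-v^-\|^2\le3\alpha^2V^2,\qquad \|s^+-s^-\|^2\le11\alpha^2\mathcal I .
\tag{5.6}
$$

For $t\le2$ we have $\varphi(t)/2\ge a_1$, so $\bar D(\varphi/2)\ge1-n^{-3}$. Lemma 5.1 with $T_0=4$ gives $D(t)\ge\frac12$. This proves statement 1.

Put $\Phi(k)=\prod_i\varphi(k_i)$. The Fourier transforms of $\rho_t$ and $\rho_tv_t$ are $\hat\mu(k)\Phi(tk)$ and $-\mathrm i\,\hat\mu(k)(\nabla\Phi)(tk)$. The transform of $\mu-\mu'$ vanishes unless some $|k_i|\ge3/4$. At such $k$, both $\Phi(tk)$ and $(\nabla\Phi)(tk)$ vanish when $t\ge4$. This proves statement 2.

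For statement 3 it remains to integrate over $(0,4]$. The error terms of Lemma 5.1 contribute $O(n^{-2})$. Let $t_*=2+1/\log(1/\vartheta)$, so that $t_*\le\frac52$ and $\varphi(t_*)/2=a_2$. We bound $\int\bar V^2\,dt/t$ in four ranges, using (5.4) and (5.5).

- On $(0,2]$, we have $\bar V^2\le n\varphi'^2n^{-3}\le Ct^2n^{-2}$.
- On $[2,t_*]$, the function $|\chi'|=(t-2)^{-2}e^{-1/(t-2)}$ is increasing, so $|\varphi'/\varphi|\le2\vartheta\log^2(1/\vartheta)$. The function $\bar D(\varphi/2)$ is monotone and changes by at most $1$. The contribution is at most $Cn^{-1/2}\log^{5/2}n$.
- Where $t\ge t_*$ and $\varphi\ge n^{-2}$, we have $|\varphi'/\varphi|\le Cn$. Here $\bar D(\varphi/2)$ is monotone and changes by at most $n^{-3}$. The contribution is at most $Cn^{-2}$.
- Where $\varphi<n^{-2}$, we have $\bar V^2\le Cn\varphi\le C/n$.

With (5.6), this proves the velocity bound. For the score, (5.1) and Lemma 5.1 give $\mathcal I\le Cn^{-2}$ on $(0,2]$. Lemma 3.2 gives $\mathcal I\le C\sqrt n$ on $[2,4]$. ∎

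The two targets differ only in the weights of two mixture components. With the Gaussian source, their velocity loss would equal their KL divergence [14], which is at least $\alpha^2/2$.

**Example 5.4 (Laplace source).** The same exponent appears for a familiar source outside Assumption 2.1. Let $\varphi(t)=1/(1+t^2)$ and $M=1$. Then

$$
1-\bar D(a)=\int\frac{2L_a}{1+L_a}\le\int\sqrt{L_a}\le e^{-cna^2}.
$$

Since $|\varphi'/\varphi|/t=2\varphi=4a$, the identity in (5.4) gives

$$
\int_0^\infty\bar V^2\,\frac{dt}t=8\int_0^{1/2}a\bar D'(a)\,da\le8\int_0^{1/2}\big(1-\bar D(a)\big)\,da\le\frac C{\sqrt n}.
$$

Take $n$ large, then $T$ large, then $R$ large. By Lemma 5.1 and (5.6), the targets $\mu^\pm$ are at distance at least $\alpha/2$, and their velocity loss on $(0,T]$ is at most $C\alpha^2/\sqrt n$. Their laws at time $T$ are arbitrarily close, because $\bar D(a)\to0$ as $a\to0$.

## 6. A unified minimax bound for the two channels

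**Theorem 6.1.** *For $n\ge n_0$, $T\ge2\delta$, $\eta>0$ and $\varepsilon\in(0,\infty]$, the minimax error of Definition 2.2 satisfies*

$$
\frac{c}{\log^{5/4}n}\,\min\big\{1,\sqrt{\eta\varepsilon},\,n^{1/4}\eta\big\}\ \le\ \mathcal R_n(\eta,\varepsilon)\ \le\ \min\Big\{1,\ 2\sqrt{\eta\varepsilon},\ C\omega\big(n^{1/4}\eta\sqrt\Lambda\big)\Big\},
$$

*where $\omega(x)=x\log^{3/2}(e+1/x)$. If $\varepsilon\ge\sqrt n\,\eta$, the lower bound holds with the source fixed to be $\nu_*^{\otimes n}$.*

*Proof.* For the upper bound, let the sampler choose any target $\mu'$ with $\rho'_T=\rho_T$ for which the given fields are $(\eta,\varepsilon)$-accurate. The true target is one such choice. The sampler outputs $\rho'_\delta$, and Theorem 3.3 applies with $D(T)=0$.

For the lower bound, rescale $X_0$ and $t$ so that $\delta=2$ and $T\ge4$. Put $\lambda_n=\log^{5/4}n$. Take the pair of Theorem 5.3 and multiply both $X_0$ and $\xi$ by a factor $K\ge1$. Assumption 2.1 still holds, and total variation distances are unchanged. Velocities are multiplied by $K$ and scores by $1/K$.

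The exact fields of $\mu^-$ are then $(\eta_0,\varepsilon_0)$-accurate for both targets, where

$$
\eta_0=C\alpha K\lambda_nn^{-1/4},\qquad \varepsilon_0=C\alpha n^{1/4}/K .
$$

Choose

$$
K=\max\Big\{1,\ n^{1/4}\sqrt{\frac{\eta}{\varepsilon\lambda_n}}\Big\},\qquad \alpha=c\min\Big\{1,\ \frac{n^{1/4}\eta}{\lambda_n},\ \sqrt{\frac{\eta\varepsilon}{\lambda_n}}\Big\}.
$$

If $K=1$, then $\eta_0\le Cc\,\eta$ and $\varepsilon_0\le Cc\sqrt n\,\eta/\lambda_n\le Cc\,\varepsilon$. If $K>1$, then

$$
\eta_0=C\alpha\sqrt{\eta\lambda_n/\varepsilon}\le Cc\,\eta,\qquad \varepsilon_0=C\alpha\sqrt{\varepsilon\lambda_n/\eta}\le Cc\,\varepsilon .
$$

For small $c$ the fields are therefore $(\eta,\varepsilon)$-accurate for both targets.

The source and $\rho_T$ are also the same for both, so every sampler returns the same law on the two instances. On one of them its error is at least

$$
\tfrac12\mathrm{TV}(\rho_\delta^+,\rho_\delta^-)\ge\alpha/4 .
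$$

This is the claimed bound. Finally, $K=1$ when $\varepsilon\ge\sqrt n\,\eta$. ∎

Table 1 collects the resulting rates. Its first row follows from Theorem 3.3 with $\hat s_t=-\hat v_t/t$.

| Source | Learned fields | Best guaranteed error |
|---|---|---|
| Standard Gaussian | velocity only | at most $2\eta$ |
| Worst case under Assumption 2.1 | both, with $\varepsilon\le\sqrt n\,\eta$ | $\sqrt{\eta\varepsilon}$ |
| Worst case under Assumption 2.1 | velocity only, or $\varepsilon\ge\sqrt n\,\eta$ | $n^{1/4}\eta$ |

*Table 1. Total variation error at time $\delta$. The last two rows are capped at one and hold up to logarithmic factors.*

## 7. Conclusions

The entropy production of two interpolants pairs their score discrepancy with their velocity discrepancy. For a Gaussian source the two are proportional. For a Gaussian-smoothed source, the normalized score discrepancy is at most about $n^{1/4}$ times the Le Cam distance $\sqrt D$ between the marginals. A source with a flat stretch in its characteristic function attains this factor. The minimax error over the class is therefore $\min\{1,\sqrt{\eta\varepsilon},n^{1/4}\eta\}$ up to logarithms, and a learned score helps in the worst case only when $\varepsilon$ is below about $\sqrt n\,\eta$.

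### 7.1. Outlook and open questions

*Efficient sampling at small error.* The scheme (4.1) reaches the optimal threshold, but its error bound has exponent $2/3$ in $n^{1/4}\eta$. We do not know whether polynomially many evaluations suffice for the linear rate. We have not optimized the number of steps.

*Individual sources.* Theorem 6.1 is a worst case over sources. It does not say that every non-Gaussian source pays $n^{1/4}$. The exact factor for a given source, such as a finite Gaussian mixture, is not determined here.
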